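\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dz}{\mathsf{D^z}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hz}{\widehat{z}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Privacy Amplification by Iteration\\ for Gradient ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the private gradient variant of ADMM, in which each iteration evaluates one gradient of a user's function and perturbs only the primal variable. Chan, Xie and Zhao [AAAI 2024] showed that the zero-concentrated divergence between the outputs from two starting points is $O(1/T)$ after $2T$ iterations, and is exponentially small for strongly convex objectives.

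We give a short, self-contained proof of their theorem, with a slightly better constant. First, an ADMM iteration is a sum of two orthogonal projections, so that its non-expansion follows from Pythagoras' theorem. Second, if several runs share the same noise, then reading run~$t$ at time~$t$ gives, after a small correction, another run with slightly shifted noise. One Gaussian change of variables finishes the proof. The same argument covers the strongly convex case, where it needs no strong convexity of the regularizer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{alternating direction method of multipliers} (ADMM)~\cite{GM76} minimizes a sum $f(x)+g(y)$ of convex functions subject to $Ax+By=c$, by updating $x$, $y$ and a dual variable $\lambda$ in turn. In its private \emph{gradient} variant, iteration~$t$ belongs to a user who holds a function $f_t$. One gradient of $f_t$ is evaluated, and Gaussian noise is added to the new value of $x$. The dual variable receives no noise.

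\emph{Privacy amplification by iteration}~\cite{FMTT18} is the effect that the noise of later iterations also protects an early user, provided that only the last iterate is released. Chan, Xie and Zhao~\cite{CXZ24} established it for gradient ADMM. Their proof has three layers. A calculation with optimality conditions shows that an iteration is non-expansive in a suitable norm. Next, a divergence bound for a block of two iterations is obtained by conditioning on part of the noise and simulating the block with two adaptively composed mechanisms, the second of which reconstructs the randomness of the first. Finally, the blocks are chained by the theorem of Balle et al.~\cite{BBGG19}, which is an induction based on $\infty$-Wasserstein couplings and a triangle-type inequality for Markov operators.

\medskip
\noindent\textbf{Our Contribution.}
We prove the theorem directly. We exhibit a small shift of the noise sequence under which the run from one starting point ends exactly where the unshifted run from the other ends. The construction is deterministic and has two ingredients.

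\begin{compactitem}
\item \emph{Projection formula.} The noise moves the state within a fixed subspace $V$. By its definition, the $x$-update picks the nearest point on a translate of $V$. Hence an iteration is a projection onto $V$ plus a projection onto $V^\perp$, and every estimate we need about ADMM can be read off from this.

\item \emph{Diagonal run.} We place starting points along the segment between the two inputs, drive all of them with the same noise, and look at run~$t$ at time~$t$. The gap between consecutive runs is a vector in $V$ plus a vector that an iteration sends into $V$. The current noise absorbs the former, and the next noise absorbs the latter.
\end{compactitem}

\noindent
A divergence is then computed only once, between the shifted and the original noise. There are no auxiliary mechanisms, Markov operators or Wasserstein distances, and no amplification or composition theorem is invoked. The main proof quotes two textbook facts: a gradient step is non-expansive, and post-processing does not increase divergence. From~\cite{CXZ24} we keep the choice of norm and the insight that two successive noise vectors together can mask the whole state.

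\medskip
\noindent\textbf{Our Informal Statements.}
Theorem~\ref{th:main} is the main theorem of Chan et al.~\cite[Theorem~6.1]{CXZ24}, with their factor $\max\{2,\frac{3}{\beta\eta}\}$ lowered to $\max\{2,\frac{2}{\beta\eta}\}$. Here $\beta$ is the penalty parameter and $\eta$ is the step size. Theorem~\ref{th:sc} implies their strongly convex result~\cite[Theorem~7.2]{CXZ24}, and uses neither a second norm nor strong convexity of~$g$.

\medskip
\noindent\textbf{Paper Organization.}
Section~\ref{sec:related} traces the ideas that we use. Sections~\ref{sec:prelim} and~\ref{sec:privacy} describe the algorithm and the divergence. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:sc} treats strongly convex functions. Section~\ref{sec:improve} shows that some dependence on $\beta$ is unavoidable.

\section{More Related Work}
\label{sec:related}

\noindent\emph{Privacy Amplification.}
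Feldman et al.~\cite{FMTT18} analyzed non-expansive maps followed by noise in every coordinate, and Cyffers et al.~\cite{CBB23} applied this to the proximal variant of ADMM. Our chain of starting points can be viewed as an unrolled form of the induction of Balle et al.~\cite{BBGG19}, as presented in~\cite{CXZ24}. Altschuler and Chewi~\cite{AC23} give another way to pass from one-step to multi-step bounds. It takes the one-step bound and the Lipschitz property as hypotheses, so it would replace only the last of the three layers above. For gradient ADMM, we know of no earlier proof besides that of~\cite{CXZ24}.

\medskip
\noindent\emph{Steering a Process through Its Noise.}
The strategy of steering one process onto another and paying by a change of measure is due to Arnaudon, Thalmaier and Wang~\cite{ATW06}. Discrete-time versions appear in~\cite{AC23} and, for private gradient descent, in~\cite{BSA24}. It has also been used for kinetic Langevin dynamics, where the noise misses some coordinates~\cite{GW12,ACZ25}; see~\cite{BCS26} for a coupling of discretized chains by a transformation of the whole noise sequence. Lemma~\ref{lem:shift} is the standard discrete Girsanov estimate behind this strategy. Our part is the particular shift for ADMM.

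\medskip
\noindent\emph{ADMM and Projections.}
An update that combines projections onto complementary subspaces is the pattern of Spingarn's method of partial inverses~\cite{Spi83}, whose relation to ADMM through Douglas--Rachford splitting is classical~\cite{EB92}. Deng and Yin~\cite{DY16} showed that, under rank conditions, noiseless ADMM converges linearly when just one of the two functions is smooth and strongly convex. Lemma~\ref{lem:contract} is a statement of the same kind.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Problem Data.}
We work in the setting of~\cite{CXZ24}. Let $A\in\R^{m\times n}$, $B\in\R^{m\times\ell}$ and $c\in\R^m$. Let $g:\R^\ell\to\R\cup\{+\infty\}$ be proper and convex. Each $f_t:\R^n\to\R$ is convex and $\nu$-smooth, meaning that $\nabla f_t$ is $\nu$-Lipschitz. The parameters satisfy $\beta,\sigma>0$ and $0<\eta\le 2/\nu$, which includes the choice $\eta=1/\nu$ of~\cite{CXZ24}. We write $\|\cdot\|$ for the Euclidean and operator norms, and set
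\[
\gamma:=\beta\eta,\qquad \kappa:=\max\{1,1/\gamma\}.
\]

\noindent\textbf{Normalization of the Constraints.}
The results of~\cite{CXZ24} are for constraints that have been reduced to the form $A=[\I_m\mid D]$; see Remark~3.4 there. We assume only the consequence $AA^\top\succeq\I_m$. Then $A^\dagger:=A^\top(AA^\top)^{-1}$ satisfies $AA^\dagger=\I_m$ and $\|A^\dagger\|\le1$. Its range is orthogonal to $\ker A$, and $\I_n-A^\dagger A$ is the orthogonal projection onto $\ker A$.

\medskip
\noindent\textbf{One Noisy ADMM Iteration.}
Given the input $(x_0,\lambda_0)$, set $\tx_0:=x_0$. Iteration $t\ge1$ computes
\begin{align}
y_{t-1}&\in\argmin_{y}\Big\{g(y)+\tfrac{\beta}{2}\big\|A\tx_{t-1}+By-c-\tfrac1\beta\lambda_{t-1}\big\|^2\Big\},\label{eq:y}\\
\lambda_t&=\lambda_{t-1}-\beta(A\tx_{t-1}+By_{t-1}-c),\label{eq:lambda}\\
x_t&=\argmin_{u}\Big\{\langle\nabla f_t(\tx_{t-1}),u\rangle+\tfrac1{2\eta}\|u-\tx_{t-1}\|^2+\tfrac\beta2\big\|Au+By_{t-1}-c-\tfrac1\beta\lambda_t\big\|^2\Big\},\label{eq:x}
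\end{align}
and passes on $\tx_t:=x_t+N_t$ and $\lambda_t$. The vectors $N_t\sim\mathcal N(0,\sigma^2\I_n)$ are independent. As in~\cite{CXZ24}, the minimum in~\eqref{eq:y} is assumed to be attained.

\begin{fact}[Gradient Step]
\label{fact:gd}
Suppose $f_t$ is $\nu$-smooth and $\mu$-strongly convex with $\mu\ge0$, and $0<\eta\le\frac{2}{\nu+\mu}$. Then $\varphi_t(x):=x-\eta\nabla f_t(x)$ is $\rho$-Lipschitz, where $\rho^2=1-\frac{2\eta\nu\mu}{\nu+\mu}$. In particular, taking $\mu=0$, every $\varphi_t$ in our setting is non-expansive.
\end{fact}

This follows by expanding $\|\varphi_t(x)-\varphi_t(x')\|^2$ and applying~\cite[Theorems~2.1.5 and~2.1.12]{Nes04}.

\section{Divergence Background}
\label{sec:privacy}

For $\alpha>1$, the \emph{R\'enyi divergence} is $\D_\alpha(P\|Q):=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$, where $P$ and $Q$ are densities with respect to a common measure. The \emph{zero-concentrated divergence} is $\Dz:=\sup_{\alpha>1}\D_\alpha/\alpha$. The divergence between random variables means that between their distributions.

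\begin{fact}[Data Processing {\cite[Lemma~2.2]{BS16}}]
\label{fact:dp}
For every measurable map $F$, we have $\Dz(F(X)\|F(X'))\le\Dz(X\|X')$.
\end{fact}

\begin{lemma}[Adaptive Gaussian Shift]
\label{lem:shift}
Let $N=(N_1,\dots,N_k)$ be the noise of $k$ iterations. Let $h=(h_1,\dots,h_k):(\R^n)^k\to(\R^n)^k$ be measurable, where $h_t(\xi)$ depends only on $\xi_1,\dots,\xi_{t-1}$. If $\|h(\xi)\|^2\le H$ for all $\xi$, then $\Dz(N+h(N)\,\|\,N)\le\frac{H}{2\sigma^2}$.
\end{lemma}

\begin{proof}
For each real $a$, the map $\xi\mapsto\xi+ah(\xi)$ is a bijection, since we can solve for $\xi_1,\xi_2,\dots$ in order. It preserves Lebesgue measure, since integrating over $\xi_k,\xi_{k-1},\dots$ in order meets only translations. Hence the densities $P$ of $N+h(N)$ and $Q$ of $N$ satisfy $P(\xi+h(\xi))=Q(\xi)$. Changing variables and completing the square,
\begin{align*}
\int P^\alpha Q^{1-\alpha}
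&=\int Q(\xi)^\alpha\,Q\big(\xi+h(\xi)\big)^{1-\alpha}\,d\xi\\
&=\int Q\big(\xi+(1-\alpha)h(\xi)\big)\,e^{\alpha(\alpha-1)\|h(\xi)\|^2/(2\sigma^2)}\,d\xi
\;\le\; e^{\alpha(\alpha-1)H/(2\sigma^2)}.\qedhere
\end{align*}
\end{proof}

\section{Achieving Privacy Amplification by Shifting the Noise}
\label{sec:main}

\begin{theorem}[Amplification for Gradient ADMM]
\label{th:main}
Let $T\ge1$. Run $2T$ noisy iterations from each of the inputs $(x_0,\lambda_0)$ and $(x_0',\lambda_0)$, with the same functions $f_1,\dots,f_{2T}$. Then
\[
\Dz\big((\tx_{2T},\lambda_{2T})\,\|\,(\tx'_{2T},\lambda'_{2T})\big)\le\frac1{2\sigma^2}\cdot\frac CT\cdot\|x_0-x_0'\|^2,
\]
where $C:=\max\{2,\frac2{\beta\eta}\}\cdot(1+\beta\eta\|A\|^2)$.
\end{theorem}

\begin{corollary}[Privacy of the First User]
\label{cor:first}
Suppose two executions have the same input and differ only in their first functions, which satisfy $\|\nabla f_1(x)-\nabla f_1'(x)\|\le\Delta$ for all $x$. Then
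\[
\Dz\big((\tx_{2T+1},\lambda_{2T+1})\,\|\,(\tx'_{2T+1},\lambda'_{2T+1})\big)\le\frac CT\cdot\frac{\eta^2\Delta^2}{2\sigma^2}.
\]
\end{corollary}

\begin{proof}
We have $\lambda_1=\lambda_1'$, and~\eqref{eq:x} gives $x_1-x_1'=-\eta(\I_n+\gamma A^\top A)^{-1}(\nabla f_1(x_0)-\nabla f_1'(x_0))$, which has norm at most $\eta\Delta$. For each common value of $N_1$, the bound is therefore given by Theorem~\ref{th:main}. It survives averaging over $N_1$, because $P^\alpha Q^{1-\alpha}$ is jointly convex in $(P,Q)$.
\end{proof}

\subsection{Achieving Non-expansion via Orthogonal Projections}

\noindent\textbf{States and Runs.}
We encode $(x,\lambda)$ bijectively as the \emph{state} $z=(x,v)$, where $v:=\frac1\beta\lambda-Ax$. States carry the inner product whose norm is
\[
\|(x,v)\|_*^2:=\|x\|^2+\gamma\|v\|^2;
\]
this is the norm of~\cite{CXZ24}. Adding $h$ to $x$ while keeping $\lambda$ fixed adds $Eh:=(h,-Ah)$ to the state. Let $\Psi_t$ be the noiseless update \eqref{eq:y}--\eqref{eq:x}, acting on states. The \emph{run} from $z_0$ driven by the noise $N$ is then
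\[
z_t=\Psi_t(z_{t-1})+EN_t.
\]

\noindent\textbf{The Projection Formula.}
Let $V$ be the range of $E$, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$ in the above inner product. Given a state $(x,v)$, let $y$ be the minimizer in~\eqref{eq:y}, and put
\[
q:=By-c,\qquad p:=v-q.
\]
By~\eqref{eq:lambda}, the new dual variable is $\beta p$. So the new state has the form $(u,p-Au)$, that is, it lies in $(0,p)+V$. Up to an additive constant, $2\eta$ times the objective in~\eqref{eq:x} equals $\|(u,p-Au)-(\varphi_t(x),q)\|_*^2$. The new state is thus the point of $(0,p)+V$ nearest to $(\varphi_t(x),q)$:
\begin{equation}
\Psi_t(x,v)=\Pi\big(\varphi_t(x),q\big)+\Pi^\perp(0,p).
\label{eq:proj}
\end{equation}

\noindent\textbf{Splitting a Vector.}
Every $(a,b)\in\R^n\times\R^m$ can be written as
\begin{equation}
(a,b)=Er+(e,0),\qquad\text{where } e:=A^\dagger(b+Aa)\text{ and } r:=a-e.
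\label{eq:split}
\end{equation}
We call $r$ and $e$ the \emph{parts} of $(a,b)$.

When two states $z=(x,v)$ and $z'=(x',v')$ are compared, the prefix $\dd$ denotes a difference. For example, $\dd v=v-v'$, $\dd\varphi=\varphi_t(x)-\varphi_t(x')$ and $\dd\Psi=\Psi_t(z)-\Psi_t(z')$.

\begin{lemma}[One Iteration]
\label{lem:step}
For any states $z$ and $z'$, let $G:=\|\dd\varphi\|^2+\gamma\|\dd v\|^2$.
\begin{compactitem}
\item[(a)] We have $\|\dd\Psi\|_*^2\le G\le\|\dd z\|_*^2$.
\item[(b)] If $\dd v=0$, then $\dd\Psi=Es$ for some $s$ with $\|s\|\le\|\dd x\|$.
\item[(c)] The parts $r$ and $e$ of $\dd\Psi$ satisfy $\|r\|^2\le\kappa G$ and $\|e\|^2\le\kappa G$.
\end{compactitem}
\end{lemma}

\begin{proof}
Optimality in~\eqref{eq:y} says that $\beta B^\top p\in\partial g(y)$. Subgradients are monotone, so $\langle\dd p,\dd q\rangle=\langle B^\top\dd p,\dd y\rangle\ge0$. As $v=p+q$, this gives
\begin{equation}
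\|\dd p\|^2+\|\dd q\|^2\le\|\dd v\|^2.
\label{eq:firm}
\end{equation}
In particular, $p$, $q$ and $\Psi_t$ do not depend on which minimizer $y$ is chosen.

(a) By~\eqref{eq:proj}, Pythagoras' theorem and~\eqref{eq:firm}, we have $\|\dd\Psi\|_*^2\le\|\dd\varphi\|^2+\gamma\|\dd q\|^2+\gamma\|\dd p\|^2\le G$. Fact~\ref{fact:gd} gives $G\le\|\dd z\|_*^2$.

(b) Here $\dd p=0$ by~\eqref{eq:firm}, so $\dd\Psi\in V$ by~\eqref{eq:proj}. Writing $\dd\Psi=Es$, we get $\|s\|\le\|Es\|_*\le\|\dd x\|$ from~(a).

(c) Write $\dd\Psi=(a,b)$. This vector lies in $(0,\dd p)+V$, so $b+Aa=\dd p$ and $\|e\|^2\le\|\dd p\|^2\le\|\dd v\|^2\le\kappa G$. The two terms of $r=(\I_n-A^\dagger A)a-A^\dagger b$ are orthogonal, so $\|r\|^2\le\|a\|^2+\|b\|^2\le\kappa\|\dd\Psi\|_*^2\le\kappa G$.
\end{proof}

\subsection{Achieving a Divergence Bound via the Diagonal Run}

\begin{lemma}[Diagonal Run]
\label{lem:diag}
For $j=0,\dots,k$, let $(z^j_t)_{t=0}^k$ be the run from a fixed state $z_0^j$, all driven by the same noise $N$. For $1\le t\le k$, let $r_t$ and $e_t$ be the parts of $z_t^t-z_t^{t-1}$. Suppose that $\|r_t\|,\|e_t\|\le\delta_t$ for every value of $N$, where $\delta_0,\dots,\delta_k$ are constants with $\delta_0=\delta_k=0$. Then
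\[
\Dz(z_k^k\,\|\,z_k^0)\le\frac1{2\sigma^2}\sum_{t=1}^k(\delta_{t-1}+\delta_t)^2.
\]
\end{lemma}

\begin{proof}
Put $e_0:=0$ and $\hz_t:=z_t^t-(e_t,0)$, so that $\hz_0=z_0^0$ and $\hz_k=z_k^k$. The states $z_{t-1}^{t-1}$ and $\hz_{t-1}$ have the same $v$. By Lemma~\ref{lem:step}(b), $\Psi_t(z_{t-1}^{t-1})=\Psi_t(\hz_{t-1})+Es_t$ with $\|s_t\|\le\|e_{t-1}\|\le\delta_{t-1}$. Together with~\eqref{eq:split}, this gives
\[
\hz_t=z_t^{t-1}+Er_t=\Psi_t(z_{t-1}^{t-1})+E(N_t+r_t)=\Psi_t(\hz_{t-1})+E(N_t+r_t+s_t).
\]
So $\hz$ is the run from $z_0^0$ whose noise is shifted by $h_t:=r_t+s_t$, and $\|h_t\|\le\delta_t+\delta_{t-1}$.

The vector $N_t$ cancels in $z_t^t-z_t^{t-1}$, and $s_t$ is determined by states at time $t-1$. Hence $h_t$ is a function of $N_1,\dots,N_{t-1}$ only, and it is continuous by Lemma~\ref{lem:step}(a). Let $F$ map a noise sequence to the last state of the run that it drives from $z_0^0$. Then $z_k^k=F(N+h(N))$ and $z_k^0=F(N)$, so Fact~\ref{fact:dp} and Lemma~\ref{lem:shift} give the claim.
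\end{proof}

\subsection{Combining the Two Lemmas}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $z_0$ and $z_0'$ be the states of the two inputs. Apply Lemma~\ref{lem:diag} with $k=2T$ and
\[
z_0^j:=z_0'+\frac{\lceil j/2\rceil}{T}\,(z_0-z_0').
\]
For even $t$, runs $t-1$ and $t$ coincide, so we take $\delta_t=0$. For odd $t$, they start at distance $\|z_0-z_0'\|_*/T$. Since they share their noise, Lemma~\ref{lem:step}(a) shows that this distance never grows. By Lemma~\ref{lem:step}(c), we may take $\delta_t=\sqrt\kappa\,\|z_0-z_0'\|_*/T$. The divergence between the outputs is therefore at most
\[
\frac1{2\sigma^2}\cdot2T\cdot\frac{\kappa\,\|z_0-z_0'\|_*^2}{T^2}.
\]
Finally, $z_0-z_0'=E(x_0-x_0')$ has squared norm at most $(1+\gamma\|A\|^2)\|x_0-x_0'\|^2$, and $2\kappa(1+\gamma\|A\|^2)=C$.
\end{proof}

\begin{remark}
Repeating each starting point serves only to optimize the constant. For any $k\ge2$ and any two initial states, evenly spaced $z_0^0,\dots,z_0^{k-1}$ with $z_0^k=z_0^{k-1}$ give the bound $\frac1{2\sigma^2}\cdot\frac{4\kappa}{k-1}\|z_0-z_0'\|_*^2$ after $k$ iterations.
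\end{remark}

\section{Extension to Strongly Convex Objective Functions}
\label{sec:sc}

In this section, every $f_t$ is also $\mu$-strongly convex for some $\mu>0$, and $0<\eta\le\frac2{\nu+\mu}$. The function $g$ is still only assumed to be convex. With $\rho<1$ from Fact~\ref{fact:gd}, define $L\in(0,1)$ by
\[
L^2:=\max\Big\{\frac{\rho^2+\gamma\|A\|^2}{1+\gamma\|A\|^2},\ \frac1{1+\gamma}\Big\}.
\]

\begin{theorem}[Amplification under Strong Convexity]
\label{th:sc}
Under these assumptions, the two outputs in Theorem~\ref{th:main} satisfy
\[
\Dz\big((\tx_{2T},\lambda_{2T})\,\|\,(\tx'_{2T},\lambda'_{2T})\big)\le\frac{2\kappa\,(\rho^2+\gamma\|A\|^2)}{2\sigma^2}\cdot\frac{L^{T-1}}T\cdot\|x_0-x_0'\|^2.
\]
\end{theorem}

\begin{corollary}[The Form Stated in {\cite[Theorem~7.2]{CXZ24}}]
\label{cor:sc}
Let $R:=\rho^2+\frac1\eta(\frac2{\nu+\mu}-\eta)$ and $C':=\max\{\frac2R,\frac3\gamma\}\cdot(R+\gamma\|A\|^2)$. For every $\eta<\frac2{\nu+\mu}$ with $R\le1$, there is $\mathfrak L\in(0,1)$, independent of $T$ and of the inputs, such that the divergence above is at most
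\[
\frac{C'}{2\sigma^2}\cdot\frac{\mathfrak L^{2T-1}}T\cdot\|x_0-x_0'\|^2.
\]
\end{corollary}

\begin{proof}
Take $\mathfrak L:=\max\big\{\sqrt L,\ \frac{\rho^2+\gamma\|A\|^2}{R+\gamma\|A\|^2}\big\}$, which is below $1$ because $R>\rho^2$. Since $R\le1$, we have $2\kappa\le\max\{\frac2R,\frac3\gamma\}$. Hence $2\kappa(\rho^2+\gamma\|A\|^2)\le C'\mathfrak L$, while $L^{T-1}\le\mathfrak L^{2T-2}$.
\end{proof}

The statement in~\cite{CXZ24} asserts this bound for some $\eta$ and some $\mathfrak L<1$. The condition $R\le1$ holds for all $\eta$ close enough to $\frac2{\nu+\mu}$, and for every $\eta$ admitted in their proof. Our value of $\mathfrak L$ differs from theirs, and we do not claim that it is always smaller.

\subsection{Achieving Strict Contraction in the Same Norm}

\begin{lemma}[Strict Contraction]
\label{lem:contract}
For any two states, $\|\dd\Psi\|_*\le L\|\dd z\|_*$.
\end{lemma}

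\begin{proof}
We bound the two projections in~\eqref{eq:proj} more carefully. Write $\Pi(\dd\varphi,\dd q)=Eh$. By the Cauchy--Schwarz inequality,
\[
\|Eh\|_*^2=\langle\dd\varphi,h\rangle-\gamma\langle\dd q,Ah\rangle
\le\rho\|\dd x\|\|h\|+\gamma\|\dd q\|\|Ah\|
\le\|(\dd x,\dd q)\|_*\sqrt{\rho^2\|h\|^2+\gamma\|Ah\|^2}.
\]
The square root is at most $L\|Eh\|_*$, because $\frac{\rho^2+w}{1+w}$ increases with $w\ge0$. Thus $\|\Pi(\dd\varphi,\dd q)\|_*\le L\|(\dd x,\dd q)\|_*$.

Next, $\Pi^\perp(0,\dd p)$ is the shortest vector in $(0,\dd p)+V$. With $u:=\frac\gamma{1+\gamma}A^\dagger\dd p$, we obtain
\[
\|\Pi^\perp(0,\dd p)\|_*^2\le\|(u,\dd p-Au)\|_*^2\le\frac{\gamma^2+\gamma}{(1+\gamma)^2}\|\dd p\|^2\le L^2\gamma\|\dd p\|^2.
\]
Add the two squared bounds and apply~\eqref{eq:firm}.
\end{proof}

\subsection{Combining Contraction with the Diagonal Run}

\begin{proof}[Proof of Theorem~\ref{th:sc}]
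Only the spacing of the starting points changes. Let $Z:=\sum_{i=1}^TL^{-2(i-1)}$ and $\theta_i:=L^{-2(i-1)}/Z$. Apply Lemma~\ref{lem:diag} with $k=2T$ and
\[
z_0^j:=z_0'+(\theta_1+\dots+\theta_{\lceil j/2\rceil})(z_0-z_0').
\]
Again $\delta_t=0$ for even $t$. Put $\Gamma:=(\rho^2+\gamma\|A\|^2)\|x_0-x_0'\|^2$.

Fix $i$, and let $G_t$ be the quantity $G$ of Lemma~\ref{lem:step} for runs $2i-1$ and $2i-2$ in iteration~$t$. Their starting states differ by $\theta_iE(x_0-x_0')$, so $G_1\le\theta_i^2\Gamma$. For $t\ge2$, Lemmas~\ref{lem:step}(a) and~\ref{lem:contract} give $G_t\le L^{2(t-2)}G_1$. Since $2i-3\ge i-1$ when $i\ge2$, we have $G_{2i-1}\le L^{2(i-1)}\theta_i^2\Gamma=\theta_i\Gamma/Z$ for every $i\ge1$.

By Lemma~\ref{lem:step}(c), we may take $\delta_{2i-1}^2=\kappa\theta_i\Gamma/Z$. Then $\sum_t(\delta_{t-1}+\delta_t)^2=2\kappa\Gamma/Z$, and $Z\ge TL^{-(T-1)}$ by the AM--GM inequality.
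\end{proof}

\section{Potential Improvements}
\label{sec:improve}

\noindent\emph{Dependency on $\beta$.}
Chan et al.~\cite[Section~11]{CXZ24} ask whether the growth of $C$ as $\beta\to0$ can be reduced. It cannot be removed altogether. Take $n=m=1$, $A=\eta=1$, and let $B$, $c$, $g$ and $\lambda_0$ be zero. For a positive integer $M$, let $T=M^3$, with $f_t=0$ for $t\le M$ and $f_t(x)=x^2/2$ for $t>M$. In terms of $p_t=\lambda_t/\beta$, the iteration is
\[
p_t=p_{t-1}-\tx_{t-1},\qquad\tx_t=\frac{\varphi_t(\tx_{t-1})+\beta p_t}{1+\beta}+N_t.
\]
So $-p_{2T}$ is a linear form in $x_0$ and the noise. As $\beta\to0$, its coefficients tend to those of
\[
(M+1)x_0+\sum_{t=1}^M(M+1-t)N_t+\sum_{t=M+1}^{2T-1}N_t,
\]
whose variance is positive and at most $3T\sigma^2$. For two Gaussians of equal variance, $\Dz$ is the squared difference of the means divided by twice the variance~\cite{BS16}. Hence, by Fact~\ref{fact:dp},
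\[
\liminf_{\beta\to0}\ \Dz\big((\tx_{2T},\lambda_{2T})\,\|\,(\tx'_{2T},\lambda'_{2T})\big)\ge\frac1{2\sigma^2}\cdot\frac{M^2/3}T\cdot|x_0-x_0'|^2.
\]
As $M$ is arbitrary, any constant that is valid for all $T$ in Theorem~\ref{th:main} must tend to infinity as $\beta\to0$. We do not know whether $1/\beta$ is the right rate.

\medskip
\noindent\emph{Normalization of $A$.}
In this example, replacing $(A,\beta)=(1,\varepsilon^2)$ by $(\varepsilon,1)$ only rescales $\lambda$, but it keeps $C$ bounded as $\varepsilon\to0$. So the normalization in Section~\ref{sec:prelim} cannot be dropped, either here or in~\cite{CXZ24}.

\section{Conclusion}

The amplification theorem of Chan, Xie and Zhao follows from the projection formula~\eqref{eq:proj} and a single shift of the noise sequence. The convex and strongly convex cases use the same norm and the same construction, with different spacings of the starting points.

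\end{document}
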